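# The Cost of Adding Pre-trained Models in Two-Phase Transfer Learning for Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh and Diggavi learn a linear regression model from several pre-trained models in two phases. They fit a linear probe on the span of the pre-trained representations, and then fine-tune it to interpolation. We ask how much the final risk can rise when further pre-trained models are supplied. Enlarging the span improves the best available probe, so one might expect to pay only estimation error. We show that there is a second cost, which persists with unlimited probing data, and we determine its worst case for every Gaussian design.

When overfitting is benign, one addition can raise the final risk by one third of the probe's current error, and by no more. Over a sequence of additions, the rises can total $\frac1{2\pi}H+O(1)$ times the signal variance, and no more. Here $H$ is the Shannon entropy of the fractions of variance that the successive models explain. Changing the probe does not remove this cost: every $\eta$-accurate rule that combines the models from their predictions can be forced to pay $(\frac1{2\pi}+o(1))\log(1/\eta)$, which is sharp. Exchanging the two phases does remove it.

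## 1 Introduction

A learner with few labels often has access to many models trained on other domains, and this collection grows over time. Singh and Diggavi [1] proposed a way to use such a collection for linear regression. Phase 1 runs least squares on the span of the pre-trained representations. Phase 2 starts gradient descent from the result and trains all coordinates on fresh samples. Their risk bounds involve the dimension $q$ of the span and an approximation error $\epsilon^2$. The bounds suggest that another model is harmless while $q$ is small compared with the sample size.

However, Phase 1 minimizes the error before fine-tuning, and Phase 2 removes error much better in some directions than in others. A new model may let the probe exchange error that Phase 2 would have removed for a smaller error that Phase 2 leaves in place. We ask: **as pre-trained models are added, how much can the final risk go up, in one step and in total?**

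**Key Contributions:** We answer both questions at finite sample sizes, for every covariance. The statements are simplest when the signal has unit variance, overfitting is benign, and Phase 1 has ample data.

- One addition costs at most $\epsilon^2/3$, and the constant is attained (Theorem 1).
- The total of all rises is unbounded, although the risk stays in $[0,1]$ and the probe's error only decreases. If model $j$ newly explains a fraction $p_j$ of the variance, the worst case is $\frac1{2\pi}\sum_j p_j\log(1/p_j)+O(1)$ (Theorem 2).
- Every accurate probe pays such a logarithm, with the same constant (Theorem 3).
- Shuffling well-conditioned models bounds the total, but in general no ordering does. Fine-tuning before probing leaves only estimation error (Propositions 1 and 2).

### 1.1 Related Work

Apart from [1], the closest work is by Boharon and Dar [2], who study when more pre-trained linear models help. They penalize the distance to all the models with one common weight, and obtain asymptotic risks for an isotropic random target. We study learned weights and worst-case targets, and give matching upper and lower bounds.

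Kumar et al. [3] analyze probing followed by fine-tuning out of distribution. The works [4, 5] describe when transfer from a single source helps or hurts, and Xu et al. [6] prevent negative transfer by training a residual encoder. Non-monotone risk under added encoders or features appears in [7, 8], as an effect of fitting on the enlarged feature set. The rises studied here survive when that fit is exact.

The exchanged scheme is a form of stacking [9], and a similar order was used empirically by Zhang and Bottou [10]. We include it for comparison. Lemma 1 is an auxiliary statement of the kind expected from [11, 12, 13].

Our logarithm comes from triangular truncation [14], whose norm on $N\times N$ matrices is $\frac1\pi\log N+O(1)$ [15]. Aleksandrov, Janson, Peller and Rochberg [16] showed that a kernel $\varphi(\max(x,y))$ with bounded, compactly supported $\varphi$ need not be trace class. This is the qualitative operator fact behind Theorem 2. We need a version with arbitrary weights and the sharp constant, for all Ky Fan norms at once (Lemma 3), which is new to our knowledge. Its proof uses the classical link between Volterra operators and $2\times2$ transfer matrices [17].

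### 1.2 Paper Organization

Sections 2 and 3 give the model and the training scheme. Section 4 states the results, and Sections 5–7 prove them. Section 8 works out examples, and Section 9 concludes.

## 2 Problem Setup and Notation

**Notation:** Logarithms are natural, $x_+=\max(x,0)$ and $[m]=\{1,\dots,m\}$. We write $A^\dagger$ for the pseudo-inverse. The singular values $s_k(A)$ and eigenvalues $\lambda_k(A)$ are in decreasing order. The Ky Fan norm is $\|A\|_{(r)}=\sum_{k\le r}s_k(A)$, and $\|A\|_*$ is the sum of all singular values. For a probability vector $p$, omitting zero entries, let
$$H(p)=\sum_jp_j\log\frac1{p_j},\qquad H_r(p)=\sum_jp_j\log\min\Big\{r,\frac1{p_j}\Big\}.$$

**Setup:** Target samples satisfy $y=x^\top\theta^*+z$, where $x\in\mathbb R^d$ has covariance $\Sigma\succ0$ and $z\sim\mathcal N(0,\sigma^2)$ is independent of $x$. The excess risk is
$$\mathrm{EER}(\theta)=\|\Sigma^{1/2}(\theta-\theta^*)\|^2.$$
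We normalize $\|\Sigma^{1/2}\theta^*\|=1$. There are two independent batches $(X_1,y_1)$ and $(X_2,y_2)$, with $n_1$ and $n_2$ samples.

The pre-trained representations $\widehat B_1,\dots,\widehat B_m$ are fixed matrices with $d$ rows, so we condition on source training. Our lower bounds use only single columns, written $b_j$. An *instance* is a choice of $\theta^*$ and the representations.

Let $\mathcal V_j$ be the span of the columns of the first $j$ representations, with $\mathcal V_0=\{0\}$. Put $q_j=\dim\mathcal V_j$ and $q=q_m$. Let $\Pi_j$ be the orthogonal projection onto $\Sigma^{1/2}\mathcal V_j$, and set
$$u_j=(I-\Pi_j)\Sigma^{1/2}\theta^*,\qquad \epsilon_j=\|u_j\|.$$
Thus $\epsilon_j^2$ is the least excess risk in $\mathcal V_j$. The *profile* of the instance is the probability vector
$$p_j=\epsilon_{j-1}^2-\epsilon_j^2\quad(j\in[m]),\qquad p_{m+1}=\epsilon_m^2 .$$

## 3 Learning with a Growing Set of Pre-trained Models

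We run the scheme of [1] on the first $j$ models, for each $j$.

### 3.1 Phase 1: Probing the span

The probe is $\theta_j^{\mathrm{pr}}=\arg\min_{\theta\in\mathcal V_j}\|y_1-X_1\theta\|^2$.

### 3.2 Phase 2: Fine-tuning the probe

Gradient descent on the second batch, started at $\theta$, converges to the nearest interpolant
$$\mathrm{FT}(\theta)=\theta+X_2^\dagger(y_2-X_2\theta).$$
Let $\mathcal E_j=\mathbb E\,\mathrm{EER}(\mathrm{FT}(\theta_j^{\mathrm{pr}}))$. In particular, $\mathcal E_0$ is the risk of training from scratch on the second batch. We study the *cumulative negative transfer*
$$\mathrm{NT}=\sum_{j=1}^m(\mathcal E_j-\mathcal E_{j-1})_+ .$$

## 4 Main Results

**Assumption 1 (Gaussian features).** $x\sim\mathcal N(0,\Sigma)$.

**Assumption 2 (Sample sizes).** $n_1\ge q+2$ and $d\ge n_2+2$.

With $P_\perp=I-X_2^\dagger X_2$, define
$$M=\Sigma^{-1/2}\,\mathbb E[P_\perp\Sigma P_\perp]\,\Sigma^{-1/2},\qquad v=\mathbb E\|\Sigma^{1/2}X_2^\dagger\|_F^2,\qquad \tau=\frac{(1+\sigma^2)q}{n_1-q-1}.$$
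We have $\theta^*-\mathrm{FT}(\theta)=P_\perp(\theta^*-\theta)-X_2^\dagger z_2$, where $z_2$ is the noise in the second batch. Hence, for any initialization $\theta$ independent of that batch,
$$\mathbb E\,\mathrm{EER}(\mathrm{FT}(\theta))=\sigma^2v+\mathbb E[u^\top Mu],\qquad u=\Sigma^{1/2}(\theta^*-\theta).\tag{1}$$
So $M$ measures how much initial error survives in each direction. We call overfitting benign when $v\to0$. The quantity $\tau$ bounds the estimation error of Phase 1.

Let $\mu_1\ge\dots\ge\mu_d\ge0$ be the eigenvalues of $M$. Define the nonincreasing gaps $w_k=\mu_k-\mu_{d+1-k}$ for $k\le d/2$, and $w_k=0$ for larger $k$.

**Note on Assumptions:** Both hold throughout, and the spectrum of $\Sigma$ is unrestricted. Theorems 1–3 use Phase 2 only through (1). They therefore also cover early-stopped gradient descent and ridge fine-tuning, with $M$ and $v$ redefined accordingly.

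**Lemma 1.** *(a) We always have $\mu_1\le1+v$.*

*(b) Let $\Sigma=\mathrm{diag}(I_{k_0},\lambda I_{d-k_0})$ with $k_0\ge1$, and suppose that $k_0/n_2$, $n_2/d$ and $\lambda d/n_2$ all tend to $0$. Then $v\to0$ and $\|M-\mathrm{diag}(0_{k_0},I_{d-k_0})\|\to0$.*

We call the limit in (b), with $k_0,m,q,\sigma$ fixed and $n_1\to\infty$, the *spiked limit*. In it, Phase 2 learns $k_0$ directions and leaves the others unchanged.

### 4.1 Theoretical results for a single addition

**Theorem 1.** *Let*
$$\gamma=\tfrac13\Big(2\sqrt{\mu_1^2-\mu_1\mu_d+\mu_d^2}-\mu_1-\mu_d\Big)\le\frac{\mu_1}3 .$$
*For every instance and all $i<j$,*
$$\mathcal E_j-\mathcal E_i\le\gamma\,\epsilon_i^2+\mu_1\tau .$$
*For every $\Sigma,n_1,n_2$, some instance with $m=q=1$ has $\mathcal E_1-\mathcal E_0\ge\gamma$.*

**Discussion:** For isotropic features $M$ is a multiple of the identity, so $\gamma=0$ and the effect is absent. For benign covariances $\gamma\le\frac13+o(1)$, and $\gamma\to\frac13$ in the spiked limit.

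### 4.2 Theoretical results for a sequence of additions

Summing Theorem 1 gives a bound linear in $m$. The true worst case is given by
$$\Phi(p)=\frac1{2\pi}\sum_{j:\,p_j>0}p_j\sum_{1\le k\le1/p_j}\frac{w_k}k .$$

**Theorem 2 (Entropy law).** *Every instance with profile $p$ satisfies*
$$\mathrm{NT}\le\Phi(p)+\mu_1(3+\tau)\qquad\text{and}\qquad \mathrm{NT}\le\mu_1\Big(\frac{H(p)}{2\pi}+1+\tau\Big).$$
*Conversely, let $d\ge m+1$ and $n_1\ge m+2$. For every $\Sigma,n_2$ and every probability vector $p$ on $[m+1]$, some instance with profile $p$ and $m$ single-column models satisfies*
$$\mathrm{NT}\ge\Phi(p)-\mu_1(3+\tau).$$

**Discussion:** The theorem is sharp separately for each covariance and each error curve $(\epsilon_j^2)$ of the probe. In the spiked limit $w_k\to\mathbf 1\{k\le k_0\}$, so the worst case is
$$\frac1{2\pi}H_{k_0}(p)+O(1).$$
This equals $H(p)/2\pi+O(1)$ for large $k_0$. Its maximum over profiles is $\frac1{2\pi}\log\min\{m,k_0\}+O(1)$. The most damaging collections consist of many models that each explain a little.

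### 4.3 Theoretical results for modified schemes

We first change Phase 1, taking the models to be single columns. A *probing rule* returns, for each $j$, an initialization $\sum_{i\le j}c_{ji}b_i$. The coefficients may depend on $y_1$, on the predictions $X_1b_1,\dots,X_1b_m$, on independent randomness, and even on the joint law of $(y,x^\top b_1,\dots,x^\top b_m)$. This covers ridge, lasso and subset selection applied to the predictions.

A rule is *$\eta$-accurate* if, on every instance with $m$ models and for every $j$, its $j$th initialization has expected excess risk at most $\epsilon_j^2+\eta$. We define its $\mathrm{NT}$ by fine-tuning these initializations.

**Theorem 3 (Every accurate probe pays).** *Let $m=2\ell\le d$, with $\ell\ge3$ and $16\,\eta\,\ell\log^2\ell\le1$. For every $\eta$-accurate rule, some instance has*
$$\mathrm{NT}\ge\frac{w_\ell}{2\pi}\log\ell-2\mu_1 .$$
*Conversely, for every $m$ and $\eta>0$, some $\eta$-accurate rule that uses the joint law has $\mathrm{NT}\le\mu_1\big(\frac1{2\pi}\log(1+1/\eta)+1\big)$ on all instances.*

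We next change the order of the models, and then the order of the phases.

**Proposition 1 (Ordering the models).** *(a) Suppose the matrix $[b_i^\top\Sigma b_k]$ has condition number $\kappa<\infty$. Then the average of $\mathrm{NT}$ over all orders of the models is at most $\mu_1(2+2\kappa+\tau)$.*

*(b) Under the conditions of the converse in Theorem 2, some instance has $\mathrm{NT}\ge\Phi(p)-\mu_1(3+\tau)$ in all $m!$ orders, with all the profiles arbitrarily close to $p$.*

**Proposition 2 (Exchanging the phases).** *Let $\mathcal E_j'$ be the expected excess risk of the minimizer of $\|y_1-X_1\theta\|^2$ over the affine space $\mathrm{FT}(\mathcal V_j)$. Then*
$$\sigma^2+\mathcal E_j'\le\frac{n_1-1}{n_1-q-1}\min_{i\le j}(\sigma^2+\mathcal E_i),\qquad \sum_{j=1}^m(\mathcal E'_j-\mathcal E'_{j-1})_+\le(1+v)\tau .$$

**Discussion:** Take the spiked limit with $k_0\ge1/\eta$, and the worst case over $m$. By Theorem 3, the least cost that an $\eta$-accurate rule can guarantee is $(\frac1{2\pi}+o(1))\log(1/\eta)$ as $\eta\to0$. The exchanged scheme escapes this bound because it scores the models after fine-tuning. It uses the same two batches and needs $q+1$ fine-tuning runs.

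## 5 Proof for a Single Addition

### 5.1 Some preliminary results

We use the trace inequality of von Neumann and Fan [18]: for a symmetric $d\times d$ matrix $A$,
$$\max_{O\text{ orthogonal}}\mathrm{Tr}[MOAO^\top]=\sum_{k=1}^d\mu_k\lambda_k(A).\tag{2}$$
Put $\beta_j=u_j^\top Mu_j$ and $\mathrm{NT}^\circ=\sum_{j=1}^m(\beta_j-\beta_{j-1})_+$.

**Lemma 2.** *We have $\mathcal E_j=\sigma^2v+\beta_j+\nu_j$, where $\nu_0=0$ and $0\le\nu_j\le\mu_1\tau$. Moreover, $|\mathrm{NT}-\mathrm{NT}^\circ|\le\mu_1\tau$.*

*Proof.* Let $Z=X_1\Sigma^{-1/2}$, and let the columns of $U$ be an orthonormal basis of $\Sigma^{1/2}\mathcal V_j$. The features $ZU$ are standard Gaussian. They are independent of the residual $Zu_j+z_1\sim\mathcal N(0,(\sigma^2+\epsilon_j^2)I)$.

By the formula for the mean of an inverse Wishart matrix, the error in the fitted coefficients has mean zero and covariance $(\sigma^2+\epsilon_j^2)I/(n_1-q_j-1)$. Equation (1) then gives the decomposition, with
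$$\nu_j=(\sigma^2+\epsilon_j^2)\cdot\frac{\mathrm{Tr}[\Pi_jM]}{n_1-q_j-1}.$$
The first factor is nonincreasing and at most $1+\sigma^2$. The second is nondecreasing, starts at $0$, and is at most $\mu_1q/(n_1-q-1)$. So the upward moves of $\nu_j$ total at most $\mu_1\tau$. Since $\nu_m\ge\nu_0$, so do its downward moves. ∎

**Proof of Lemma 1(a).** Work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_i$. Flipping the signs of columns of $X_2$ shows that $M$ is diagonal.

Fix $i$. Write the $i$th column of $X_2$ as $\sqrt{\lambda_i}\,g$, with $g$ standard Gaussian. Let $X'$ and $\Sigma'$ be $X_2$ and $\Sigma$ with coordinate $i$ removed. Put
$$A=X'X'^\top,\quad K=A+\lambda_igg^\top,\quad c=1+\lambda_ig^\top A^{-1}g,\quad F=\Sigma'^{1/2}X'^\top A^{-1}.$$
Since $K^{-1}g=A^{-1}g/c$, we get
$$(P_\perp)_{ii}=1/c,\qquad M_{ii}=\mathbb E[c^{-2}]+\mathbb E[c^{-2}\|Fg\|^2].$$
Dropping row $i$ of $\Sigma^{1/2}X_2^\dagger$ gives $v\ge\mathbb E\|FY\|_F^2$, where $Y=AK^{-1}=I-\lambda_igg^\top A^{-1}/c$.

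Condition on $X'$ and diagonalize $A$. By sign symmetry of $g$, both $\mathbb E[c^{-2}gg^\top]$ and $\mathbb E[YY^\top]$ are diagonal. The function $c^{-2}$ decreases in $g_a^2$, so the two are negatively correlated. Also $Y_{aa}\ge1/c$. Hence
$$\mathbb E[c^{-2}g_a^2]\le\mathbb E[c^{-2}]\le\mathbb E[(YY^\top)_{aa}].$$
It follows that $\mathbb E[c^{-2}\|Fg\|^2]\le v$, that is,
$$0\le M_{ii}-\mathbb E[(P_\perp)_{ii}^2]\le v.\tag{3}$$
Since $0\le(P_\perp)_{ii}\le1$, this proves (a). ∎

**Proof of Lemma 1(b).** Write $n=n_2$ and $K=X_2X_2^\top=ZZ^\top+\lambda W$. Here $Z$ holds the first $k_0$ columns, and $W$ is an independent standard Wishart matrix with $d-k_0$ degrees of freedom. Then
$$v=\mathbb E\|Z^\top K^{-1}\|_F^2+\lambda^2\,\mathbb E\,\mathrm{Tr}[K^{-1}WK^{-1}].$$
As $\lambda W\preceq K$, the second term is at most $\mathbb E\,\mathrm{Tr}\,W^{-1}=n/(d-k_0-n-1)\to0$.

For the first term, let $\Gamma=Z^\top W^{-1}Z$. Then $Z^\top K^{-1}=(\lambda I+\Gamma)^{-1}Z^\top W^{-1}$, whose Frobenius norm is at most that of $\Gamma^{-1}Z^\top W^{-1}$. Rotate $\mathbb R^n$ so that $Z=\binom R0$, which preserves the law of $W$. The last matrix becomes $R^{-1}[\,I,\ -W_{12}W_{22}^{-1}]$. Its expected squared Frobenius norm is
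$$\frac{k_0}{n-k_0-1}\Big(1+\frac{n-k_0}{d-n-1}\Big)\to0 .$$
So $v\to0$.

For $i>k_0$, symmetry and $\mathrm{Tr}[I-P_\perp]=n$ give $\mathbb E(P_\perp)_{ii}\ge1-n/(d-k_0)\to1$.

For $i\le k_0$, use the notation of part (a), and let $x$ be the component of $g$ orthogonal to the other columns of $Z$. By Cauchy–Schwarz, $c\ge g^\top A^{-1}g\ge\|x\|^4/(\lambda x^\top Wx)$. Hence $\mathbb E(P_\perp)_{ii}\le\lambda d/(n-k_0-1)\to0$. Now apply (3). ∎

### 5.2 Proof of Theorem 1

By Lemma 2 it suffices to show that $\beta_j-\beta_i\le\gamma\epsilon_i^2$, with equality in some instance with $m=q=1$. By homogeneity, take $\epsilon_i=1$.

Write $u_i=\sqrt t\,e+\sqrt{1-t}\,e'$ and $u_j=\sqrt{1-t}\,e'$, with $e,e'$ orthonormal. On their span, $u_ju_j^\top-u_iu_i^\top$ has eigenvalues $\frac12(-t\pm\sqrt{4t-3t^2})$.

Substitute $t=\frac23(1-\cos\alpha)$, with $\alpha\in[0,2\pi/3]$. By (2), the maximum of $\beta_j-\beta_i$ over $e,e'$ is
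$$\frac{\mu_1+\mu_d}3(\cos\alpha-1)+\frac{\mu_1-\mu_d}{\sqrt3}\sin\alpha .$$
Its maximum over $\alpha$ is $\gamma$, attained in $[0,\pi/3]$. For the maximizing $t,e,e'$, take $b_1=\Sigma^{-1/2}e$ and $\theta^*=\Sigma^{-1/2}(\sqrt t\,e+\sqrt{1-t}\,e')$. ∎

## 6 Proof for a Sequence of Additions

### 6.1 A weighted triangular matrix

For a probability vector $p$ on $[N]$ and a set $J\subseteq[N]$, define the $N\times N$ matrix
$$(G_J)_{ik}=\sqrt{p_ip_k}\;\mathbf 1\{i\in J,\ k\notin J,\ i<k\}.$$

**Lemma 3.** *For every $J$ and every integer $r\ge1$,*
$$\|G_J\|_{(r)}\le\frac{H_r(p)}{2\pi}+3,\qquad\|G_J\|_*\le\frac{H(p)}{2\pi}+1 .$$
*If $J$ is a uniformly random subset, then $\mathbb E\|G_J\|_{(r)}\ge H_r(p)/2\pi-1$.*

*Proof.* Write $G=G_J$, $s_k=s_k(G)$ and $D(\omega)=\det(I+\omega^2GG^\top)$ for $\omega>0$. Put $x_j=\omega p_j$.

*Step 1: the determinant as a matrix product.* By Cauchy–Binet, $D$ is the sum of the squares of all minors of $\omega G$, including the empty minor.

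Take rows $i_1<\dots<i_l$ in $J$ and columns $k_1<\dots<k_l$ outside $J$. The rows of the matrix $[\mathbf 1\{i_a<k_b\}]$ have nested supports. Its determinant is therefore $1$ if $i_1<k_1<i_2<\dots<i_l<k_l$, and $0$ otherwise. Thus $D$ is the sum of $\prod x_j$ over increasing chains that alternate between $J$ and $J^c$, start in $J$ and end in $J^c$. The empty chain contributes $1$.

Let $T_j=\begin{pmatrix}1&x_j\\0&1\end{pmatrix}$ for $j\in J$, and let $T_j$ be the transpose of this matrix for $j\notin J$. Expanding $T=T_N\cdots T_1$ shows that $D=T_{22}$.

*Step 2: an upper bound on $D$.* We have $\|T_j\|=e^{\operatorname{arsinh}(x_j/2)}\le\min\{e^{x_j/2},1+x_j\}$. Hence
$$\log D\le\sum_j\min\{\omega p_j/2,\ \log(1+\omega p_j)\}.\tag{4}$$
In particular, $(\omega s_k)^{2k}\le D\le e^{\omega/2}$. Taking $\omega=4k$ gives
$$s_k\le\frac e{4k}.\tag{5}$$

*Step 3: a lower bound on $D$ for random $J$.* Let $(f_j,g_j)^\top=T_j\cdots T_1(1,1)^\top$, and put $\rho=g_{j-1}/f_{j-1}$. Given the past, step $j$ multiplies the product $fg$ by $1+x_j\rho$ or by $1+x_j/\rho$, with equal probability. Since $(1+x\rho)(1+x/\rho)\ge(1+x)^2$,
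$$\mathbb E\log(f_Ng_N)\ge\sum_j\log(1+\omega p_j).$$
The other entries of $T$ are sums over alternating chains with the other types of endpoints. Delete the first element, the last element, or both, and use $\sum_jx_j=\omega$. This gives $T_{12},T_{21}\le\omega D$ and $T_{11}\le1+\omega^2D$. As $D\ge1$, we get $f_Ng_N\le(1+\omega)^3D^2$. Therefore
$$\mathbb E\log D\ge\frac12\sum_j\log(1+\omega p_j)-\frac32\log(1+\omega).\tag{6}$$

*Step 4: from $D$ to Ky Fan norms.* Define
$$\Psi_r=\frac1\pi\int_0^r\frac{\log D(\omega)}{\omega^2}\,d\omega=\sum_k\psi(s_k),\qquad\psi(s)=\frac1\pi\int_0^r\frac{\log(1+\omega^2s^2)}{\omega^2}\,d\omega .$$
For $r=\infty$ we have $\psi(s)=s$, so $\Psi_\infty=\|G\|_*$. For finite $r$, the inequality $\log(1+y^2)\le\min\{y^2,2\sqrt y\}$ gives
$$s-\frac4\pi\sqrt{s/r}\le\psi(s)\le\min\{s,\ rs^2/\pi\}.$$
By (5), $\sum_{k\le r}\sqrt{s_k}\le\sqrt{er}$ and $\sum_{k>r}s_k^2\le e^2/(16r)$. Since $\psi\ge0$, it follows that
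$$\Psi_r-0.15\le\|G\|_{(r)}\le\Psi_r+2.1 .\tag{7}$$

*Step 5: integration.* We use $\int_1^\infty\omega^{-2}\log(1+\omega)\,d\omega=2\log2$.

For the upper bound, on $[0,1]$ we have $\log D\le\omega^2\|G\|_F^2\le\omega^2/4$. On $[1,r]$ apply (4), using the first entry of the minimum for $\omega\le1/p_j$ and the second beyond. This gives, also for $r=\infty$,
$$\Psi_r\le\frac{H_r(p)}{2\pi}+\frac1{4\pi}+\frac{2\log2}\pi\le\frac{H_r(p)}{2\pi}+0.53 .$$

For the lower bound, $\log(1+x)\ge x/(1+x)$ gives
$$\int_1^r\frac{\log(1+\omega p_j)}{\omega^2}\,d\omega\ge p_j\log\frac{r(1+p_j)}{1+rp_j}\ge p_j\big(\log\min\{r,1/p_j\}-\log2\big).$$
Discard the nonnegative integral over $[0,1]$ and apply (6). Then
$$\mathbb E\Psi_r\ge\frac{H_r(p)-7\log2}{2\pi}\ge\frac{H_r(p)}{2\pi}-0.78.$$
With (7), this proves the lemma. ∎

### 6.2 Proof of Theorem 2

By Lemma 2 we may work with $\mathrm{NT}^\circ$. Set $N=m+1$, $u_N=0$ and $\beta_N=0$. The added step cannot go upward, so
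$$\mathrm{NT}^\circ=\max_{J\subseteq[N]}\sum_{j\in J}(\beta_j-\beta_{j-1}).$$

Write $u_{j-1}-u_j=\sqrt{p_j}\,e_j$. The spaces $\mathcal V_j$ are nested, so the $e_j$ with $p_j>0$ are orthonormal. Then
$$\sum_{j\in J}(u_{j-1}u_{j-1}^\top-u_ju_j^\top)=\sum_{\min(i,k)\in J}\sqrt{p_ip_k}\,e_ie_k^\top=aa^\top+S,$$
where $a=\sum_{j\in J}\sqrt{p_j}\,e_j$ and $S=\sum_{i,k}(G_J)_{ik}(e_ie_k^\top+e_ke_i^\top)$. Consequently,
$$\sum_{j\in J}(\beta_j-\beta_{j-1})=-\mathrm{Tr}[MS]-a^\top Ma,\qquad0\le a^\top Ma\le\mu_1 .\tag{8}$$

The nonzero rows and columns of $G_J$ have disjoint index sets. So the nonzero eigenvalues of $S$ are $\pm s_k(G_J)$. By (2) and summation by parts,
$$-\mathrm{Tr}[MS]\le\sum_kw_ks_k(G_J)=\sum_{r\ge1}(w_r-w_{r+1})\|G_J\|_{(r)},\tag{9}$$
with equality after a suitable common rotation of the $e_j$.

The weights $w_r-w_{r+1}$ are nonnegative and sum to $w_1\le\mu_1$. Since $\log x\le\sum_{k\le x}1/k\le1+\log x$ for $x\ge1$,
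$$\Phi(p)-\frac{\mu_1}{2\pi}\le\sum_r(w_r-w_{r+1})\frac{H_r(p)}{2\pi}\le\Phi(p).\tag{10}$$
Equations (8)–(10) and the upper bounds of Lemma 3 give
$$\mathrm{NT}^\circ\le\Phi(p)+3\mu_1,\qquad\mathrm{NT}^\circ\le\mu_1\Big(\frac{H(p)}{2\pi}+1\Big).\tag{11}$$

For the converse, average the right side of (9) over $J$. By Lemma 3 and (10), some $J$ makes it at least $\Phi(p)-1.2\mu_1$. Choose orthonormal $e_1,\dots,e_N$ that attain equality in (9) for this $J$, and set
$$b_j=\Sigma^{-1/2}e_j\quad(j\le m),\qquad\theta^*=\Sigma^{-1/2}\sum_{j\le N}\sqrt{p_j}\,e_j .$$
This instance has profile $p$. By (8), it has $\mathrm{NT}^\circ\ge\Phi(p)-2.2\mu_1$. ∎

## 7 Proofs for the Modified Schemes

### 7.1 Proof of Theorem 3

We build $2^\ell$ instances that a probing rule cannot tell apart, and average over them.

*A basis.* In $\mathbb R^m$ with standard basis $(e_k)$, put $\bar u_j=m^{-1/2}\sum_{k>j}e_k$. For $i\in[\ell]$, let
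$$f_i=(e_{2i-1}+e_{2i})/\sqrt2,\qquad o_i=(e_{2i}-e_{2i-1})/\sqrt2 .$$
Then
$$\langle\bar u_j,o_i\rangle=\frac{\mathbf 1\{j=2i-1\}}{2\sqrt\ell},\qquad\langle\bar u_{2i-1},f_k\rangle=\frac{L_{ik}}{\sqrt\ell},\qquad L_{ik}=\mathbf 1\{k>i\}+\tfrac12\mathbf 1\{k=i\}.$$
The polar decomposition of $L$ gives an orthonormal basis $(h_i)$ of the span of the $f_k$ such that
$$t_i:=\langle\bar u_{2i-1},h_i\rangle\ge0,\qquad\sum_it_i=\sqrt\ell\,\Lambda,\qquad\text{where }\Lambda=\|L\|_*/\ell .$$
Hilbert's inequality [19] states that the matrix with zero diagonal and off-diagonal entries $1/(k-i)$ has norm at most $\pi$. Pairing this matrix with $L$ gives
$$\Lambda\ge\frac1{\pi\ell}\sum_{k>i}\frac1{k-i}\ge\frac{\log\ell-1}\pi .$$

*The instances.* Let $\varphi_1,\dots,\varphi_d$ be orthonormal eigenvectors of $M$ for $\mu_1,\dots,\mu_d$. For $\zeta\in\{\pm1\}^\ell$, define an isometry $O_\zeta:\mathbb R^m\to\mathbb R^d$ by
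$$O_\zeta h_i=\frac{\varphi_i+\varphi_{d+1-i}}{\sqrt2},\qquad O_\zeta o_i=\zeta_i\,\frac{\varphi_i-\varphi_{d+1-i}}{\sqrt2}.$$
Take $b_j=\Sigma^{-1/2}O_\zeta e_j$ and $\theta^*=\Sigma^{-1/2}O_\zeta\bar u_0$.

The joint law of the label and the predictions does not depend on $\zeta$. So the whitened error of the $j$th initialization is $O_\zeta(\bar u_j+\xi_j)$, where $\xi_j\in\mathrm{span}(e_1,\dots,e_j)$ has a law that does not depend on $\zeta$. Since $\xi_j\perp\bar u_j$, accuracy gives $\mathbb E\|\xi_j\|^2\le\eta$.

*Averaging.* Let $Q_i(x)=\langle x,h_i\rangle\langle x,o_i\rangle$. The form $x^\top O_\zeta^\top MO_\zeta x$ equals $\sum_i\zeta_iw_iQ_i(x)$ plus a term free of $\zeta$. For uniform $\zeta$, equation (1) therefore gives
$$\mathbb E_\zeta[\zeta_i\mathcal E_j]=w_i\,\mathbb EQ_i(\bar u_j+\xi_j).$$
Let $\mathrm{TV}=\sum_j|\mathcal E_j-\mathcal E_{j-1}|$, which is at least $\sum_i|2\mathcal E_{2i-1}-\mathcal E_{2i-2}-\mathcal E_{2i}|$. Then $\mathbb E_\zeta\mathrm{TV}\ge w_\ell\sum_i|\delta_i|$, where
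$$\delta_i=\mathbb E\big[2Q_i(\bar u_{2i-1}+\xi_{2i-1})-Q_i(\bar u_{2i-2}+\xi_{2i-2})-Q_i(\bar u_{2i}+\xi_{2i})\big].$$

If all the $\xi_j$ vanished, $\delta_i$ would equal $t_i/\sqrt\ell$. For $|j-(2i-1)|\le1$, we have $|\langle\bar u_j,h_i\rangle|\le t_i+\ell^{-1/2}$ and $|\langle\bar u_j,o_i\rangle|\le\ell^{-1/2}$. Hence
$$|\mathbb EQ_i(\bar u_j+\xi_j)-Q_i(\bar u_j)|\le\sqrt\eta\,(t_i+2\ell^{-1/2})+\eta .$$
Sum over $i$, and use $\sqrt{\ell\eta}\le1/(4\log\ell)\le1/4$:
$$\sum_i\delta_i\ge\Lambda\big(1-4\sqrt{\ell\eta}\big)-8\sqrt{\ell\eta}-4\ell\eta\ge\frac{\log\ell}\pi-3 .$$
Finally, $\mathrm{NT}=\frac12(\mathrm{TV}+\mathcal E_m-\mathcal E_0)\ge\frac12(\mathrm{TV}-\mu_1)$. So some $\zeta$ satisfies the claimed lower bound.

*The converse.* The joint law determines the explained variances $1-\epsilon_j^2$ and the population least-squares coefficients. At stage $j$, output the population least-squares fit on $\mathcal V_{j'}$. Here $j'\ge0$ is the first index with the same value of $\lfloor(1-\epsilon_j^2)/\eta\rfloor$.

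This rule is $\eta$-accurate, and it changes its output at most $1/\eta$ times. The chain of spaces that it uses therefore has a profile of entropy at most $\log(1+1/\eta)$. Apply (1) and (11) to that chain. ∎

### 7.2 Proof of Proposition 1

(a) Draw the order uniformly at random. Given the first $j$ models, put $a=u_j-u_m$. For each unused model $i$, let $g_i$ be the unit vector along $(I-\Pi_j)\Sigma^{1/2}b_i$. The span of the $g_i$ contains $a$. Their Gram matrix is a normalized Schur complement of $[b_i^\top\Sigma b_k]$, so its spectrum lies in $[1/\kappa,\kappa]$.

Adding model $i$ subtracts $\Delta_i=\langle a,g_i\rangle g_i$ from $u_j$. This changes $\beta_j$ by
$$\Delta_i^\top M\Delta_i-2\Delta_i^\top Mu_m-2\Delta_i^\top Ma .$$
Along any order, the chosen increments are orthogonal and have total squared norm $1-\epsilon_m^2$. So the first terms total at most $\mu_1$. By Cauchy–Schwarz and Bessel's inequality, the absolute values of the second terms total at most $2\mu_1\epsilon_m\sqrt{1-\epsilon_m^2}\le\mu_1$.

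For the third term, sum over the unused models:
$$\sum_i|\Delta_i^\top Ma|\le\Big(\sum_i\|\Delta_i\|^2\Big)^{1/2}\sqrt\kappa\,\mu_1\|a\|\le\kappa\mu_1\sum_i\|\Delta_i\|^2 .$$
The next model is uniform among these. So the third terms contribute at most $2\kappa\mu_1$ in expectation, and Lemma 2 completes the proof.

(b) Keep $\theta^*$ and $e_1,\dots,e_m$ from Section 6.2. Put $c(t)=\sum_{k\le m}t^{k-1}e_k$ and $b_i=\Sigma^{-1/2}c(i\delta)$.

Any $j$ of the vectors $c(i\delta)$ have the same span as their divided differences of orders $0,\dots,j-1$. As $\delta\to0$, these converge to $e_1,\dots,e_j$. So in every order the profile tends to $p$, and $\mathrm{NT}^\circ$ tends to a limit of at least $\Phi(p)-2.2\mu_1$. Take $\delta$ small and apply Lemma 2. ∎

### 7.3 Proof of Proposition 2

Condition on the second batch. The affine spaces $\mathrm{FT}(\mathcal V_j)$ are nested, with dimensions $q_j'\le q$. Let $\rho_j$ be the least excess risk in the $j$th space. The least-squares computation of Lemma 2 shows that the conditional expected excess risk is
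$$\rho_j+(\sigma^2+\rho_j)\frac{q_j'}{n_1-q_j'-1}.$$
For $i\le j$ we have $\rho_j\le\mathrm{EER}(\mathrm{FT}(\theta_i^{\mathrm{pr}}))$. Taking expectations gives the first claim.

Since $\rho_j$ is nonincreasing and $q_j'$ is nondecreasing, the upward moves of the displayed quantity total at most $(\sigma^2+\rho_0)q/(n_1-q-1)$. By (1) and Lemma 1(a), $\sigma^2+\mathbb E\rho_0\le(1+v)(1+\sigma^2)$. Jensen's inequality gives the second claim. ∎

## 8 Numerical Examples

The table gives exact excess risks in the spiked limit with $k_0=m=q=1$. They follow from the formulas above and involve no simulation. Vectors are whitened and have two coordinates: the spike, and one tail direction. In this limit, fine-tuning removes the first coordinate of the error and keeps the second.

| Target | Pre-trained model | Scratch | Phase 1 | Phases 1 + 2 | Exchanged |
|---|---|---|---|---|---|
| $(1,1)/\sqrt2$ | $(0,1)$ | $1/2$ | $1/2$ | $0$ | $0$ |
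| $(1,0)$ | $(1,1)/\sqrt2$ | $0$ | $1/2$ | $1/4$ | $0$ |
| $(\sqrt8,1)/3$ | $(\sqrt2,-1)/\sqrt3$ | $1/9$ | $2/3$ | $4/9$ | $0$ |

The first two rows look identical to any probing rule. Transfer turns an inconsistent estimator into a consistent one in the first row, and does the reverse in the second. The third row attains the constant $1/3$. There the probe gives the model weight $1/\sqrt3$, while the best weight for fine-tuning is $-1/\sqrt3$.

## 9 Conclusion

When probing precedes fine-tuning, additional pre-trained models carry a cost that more probing data cannot remove. For benign covariances, its worst case is one third of the current error for one addition, and $1/2\pi$ times the entropy of the explained variance, up to a constant, for a sequence. The cost comes from choosing the weights before fine-tuning, and it disappears when they are chosen afterwards.

These are worst-case results. The logarithm grows slowly, so the additive constants matter at moderate $m$. We leave open the typical size of the cost for random sources, the correct dependence on $\kappa$ in Proposition 1, and the case where both phases use the same samples.
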